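\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\HX}{(\mathbf H_X)}
\newcommand{\HP}{(\mathbf H_{\kappa})}
\DeclareMathOperator{\prox}{prox}

\title[A Tikhonov proximal algorithm in Banach spaces]{Strong Convergence with Fast Rates for the Tikhonov Proximal Point Algorithm in Banach Spaces: the Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a real Banach space, we study the algorithm $x_k=\prox_{\beta_kf}(d_kx_{k-1})$, where the proximal map is taken in the given norm, and its version for maximal monotone operators. This map need not be nonexpansive. We show that one number $\kappa$, computed from the parameters, decides convergence. If $\kappa<1$, the iterates converge strongly to the minimum norm solution, for every maximal monotone operator with a zero and in every uniformly convex space. If $\kappa=1$, this holds for convex functions and can fail for operators. If $\kappa>1$ and $\inf d_k>0$, it fails for a Lipschitz convex function on $L^p$, for all large $p$. For constant $d$ and $\beta_{k}/\beta_{k-1}\to\ell$ the threshold is $d\ell=1$. For constant steps, Halpern's classical weights lie exactly on it. For any steps with divergent sum, a suitable choice of $d_k$ gives strong convergence, values $o(1/\sum_{j\le k}\beta_j)$ and residuals $\mathcal O(1/\sum_{j\le k}\beta_j)$, the last with a constant independent of the space. We also obtain an explicit method with residual $\mathcal O(1/k)$ for Lipschitz monotone equations in $L^p$, $1<p\le2$.
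\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real Banach space with dual $X^*$, and let $J=\partial\frac12\|\cdot\|^2$ be its duality map. Given a maximal monotone operator $A:X\rightrightarrows X^*$, consider the problem
\begin{equation}\tag{$\mathcal P$}
\text{find }x\in X\text{ such that }0\in Ax,
\end{equation}
and suppose that its solution set $S$ is nonempty. The model case is $A=\partial f$, with $f$ proper, convex and lower semicontinuous.

One would like a single algorithm to give fast decay of the values, fast decay of the gradients, and strong convergence to the solution $x^*$ of minimum norm. In a Hilbert space, Bagy, Chbani and Riahi \cite{BCR} obtained this with the iteration $x_{k+1}=\prox_{\beta_kf}(dx_k)$, where $0<d<1$ and $\beta_k\uparrow+\infty$. Under assumptions which include $\beta_{k+1}/\beta_k\to\ell$, they proved the rate $\mathcal O(1/\beta_k)$ for values and subgradients, and strong convergence when $\ell=1$.

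The norm determines which solution is selected, and in many problems the relevant norm is not Hilbertian. Our purpose is to determine when the three properties hold independently of the Hilbert structure. For $\beta_k>0$ and $d_k\in[0,1)$, we consider
\begin{equation}\label{alg}
0\in J(x_k-d_kx_{k-1})+\beta_kg_k,\qquad g_k\in Ax_k,\qquad k\ge1 .
\end{equation}
When $A=\partial f$, this says that $x_k$ minimizes $\beta_kf+\frac12\|\cdot-d_kx_{k-1}\|^2$. In general, the map $d_kx_{k-1}\mapsto x_k$ is called the \emph{metric resolvent} of $A$.

In Hilbert spaces the subject is well understood. The proximal point algorithm of Martinet \cite{Mar} and Rockafellar \cite{Roc76} may fail to converge strongly \cite{Gul}. Strong convergence is restored by a Tikhonov term or, equivalently, by the anchoring of Halpern \cite{Hal}; see \cite{LM,KamT,Xu,WC,Mor}. Anchoring also accelerates the residual to the order $1/k$ \cite{SS,Lie,Kim,Dia}, which is optimal \cite{PR}. See \cite{BN} for continuous time and \cite{YR,LK} for explicit methods.

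In Banach spaces, the metric resolvent need not be nonexpansive and may increase the distance to a solution. Gradient flows of convex functions lose the contraction property as well \cite{Oht}. The known convergence theorems, surveyed in \cite{Tak}, avoid this difficulty in one of three ways. They treat accretive operators $X\rightrightarrows X$ \cite{DLX}, a class which does not contain subdifferentials. Or they replace the squared distance by a Bregman-type distance \cite{ABI,KohT}. Or they keep the metric resolvent and add, at each step, a projection onto an intersection of half-spaces \cite{OT}. We know of no earlier result giving strong convergence or the accelerated rate for \eqref{alg} itself in these spaces.

To state our result, set $\alpha_k=1-d_k$ and
\begin{equation}\label{par}
\tau_k=\frac{\beta_k}{\alpha_k}\quad(k\ge1),\qquad
\kappa_k=\frac{d_k}{\alpha_k}\cdot\frac{\tau_k-\tau_{k-1}}{\tau_{k-1}}\quad(k\ge2).
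\end{equation}
Thus $1/\tau_k$ is the Tikhonov parameter, and $\kappa_k$ compares its relative decay with the strength of the anchoring. We use the conditions
\begin{equation}\tag*{$\HP$}
\sum_k\alpha_k=+\infty,\qquad \tau_k\uparrow+\infty,\qquad \kappa_k\to\kappa\in[0,+\infty],
\end{equation}
\begin{equation}\tag*{$\HX$}
X\text{ is reflexive, strictly convex and has the Kadec--Klee property.}
\end{equation}
The Kadec--Klee property means that $y_k\rightharpoonup y$ and $\|y_k\|\to\|y\|$ imply $y_k\to y$. Every uniformly convex space satisfies $\HX$, and no smoothness is required. Under $\HX$, the point $x^*$ exists and is unique, and \eqref{alg} determines $(x_k)$ from $x_0$; see \cite{Roc70}.

\begin{theorem}\label{main}
Assume $\HP$.
\begin{itemize}
\item[(a)] If $\kappa<1$ and $X$ satisfies $\HX$, then for every $x_0\in X$
\begin{equation}\label{three}
\|x_k-x^*\|\to0,\qquad \tau_k\|g_k\|\to\|x^*\|,\qquad \tau_k\ip{g_k}{x_k-x^*}\to0 .
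\end{equation}
In particular, $f(x_k)-\min f=o(1/\tau_k)$ when $A=\partial f$.
\item[(b)] If $\kappa=1$, $X$ satisfies $\HX$ and $A=\partial f$, the same conclusions hold.
\item[(c)] Let $\kappa>1$ and $\inf_kd_k>0$. For every sufficiently large $p<\infty$, there are a Lipschitz convex function $f$ on $L^p(0,1)$ with a minimizer, and a point $x_0$, such that $(x_k)$ has no strongly convergent subsequence.
\item[(d)] Let $\beta_k=1$ and $d_k=k/(k+1)$, so that $\kappa=1$. For every sufficiently large $p<\infty$, there are a maximal monotone operator on $L^p(0,1)$ with a zero, and a point $x_0$, such that $(x_k)$ has no strongly convergent subsequence.
\end{itemize}
\end{theorem}

For the iteration of \cite{BCR}, the condition $\kappa\le1$ reads $d\ell\le1$. This threshold cannot be seen in a Hilbert space, as we explain in Section \ref{sec:cases}. We also prove nonasymptotic bounds whose constants are the same in all Banach spaces (Theorem \ref{rates}). The theorem concerns the whole class $\HX$; we do not compute the threshold of an individual space $L^p$.

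The proofs use an energy built on the residual instead of the distance to a solution. In a Hilbert space it is a variant of the potentials used for Halpern's iteration in \cite{Dia,YR,LK}. It is also related to the Lyapunov function of perturbed best response dynamics \cite{HS}. The point is that its decrease needs only monotonicity and the Fenchel--Young inequality.

Section \ref{sec:cont} derives the energy in continuous time. Section \ref{sec:disc} proves the rates and parts (a) and (b). Section \ref{sec:sharp} proves (c) and (d). Section \ref{sec:cases} treats particular parameters and the explicit method. The Appendix contains two standard lemmas and the construction of a curve in $L^p$.

\section{Convergence rates for the continuous case}\label{sec:cont}

In statements which do not assume $\HX$, the symbol $x^*$ denotes any fixed element of $S$. We always write $R=\|x^*\|$. For $v\in X$ and $\xi\in X^*$, let
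\begin{equation}\label{gap}
\Delta(v,\xi)=\tfrac12\|v\|^2-\ip{\xi}{v}+\tfrac12\|\xi\|^2\ \ge\ \tfrac12(\|\xi\|-\|v\|)^2 .
\end{equation}
We have $\Delta(v,\xi)=0$ exactly when $\xi\in Jv$, and then $\ip\xi v=\|v\|^2=\|\xi\|^2$.

Let $c>0$ and let $\beta$ be a positive $\mathcal C^1$ function on $[t_0,+\infty)$. The continuous counterpart of \eqref{alg} is
\begin{equation}\label{ode}
0\in J\big(\dot x(t)+cx(t)\big)+\beta(t)g(t),\qquad g(t)\in Ax(t).
\end{equation}
Note that the Tikhonov term is inside the duality map. For $A=\nabla f$ in a Hilbert space, this is the system of \cite{BCR}. The next proposition serves as a guide and is not used later.

\begin{proposition}
Let $x$ and $g$ be $\mathcal C^1$ and satisfy \eqref{ode}. If $\dot\beta\le c\beta$, then $\|g(t)\|$ and $\ip{g(t)}{x(t)-x^*}$ are $\mathcal O(1/\beta(t))$.
\end{proposition}

\begin{proof}
Put $v=x+\dot x/c$ and $\xi=-\beta g/c$, so that $\xi\in Jv$. Define
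\[
E=\tfrac12\|\xi\|^2-\ip\xi x+\tfrac12R^2=\Delta(x^*,\xi)+\frac\beta c\ip g{x-x^*}.
\]
This function is locally Lipschitz, and both terms on the right are nonnegative. The function $s\mapsto\Delta(v(t),\xi(s))$ is minimal at $s=t$, so $\frac d{dt}\frac12\|\xi\|^2=\ip{\dot\xi}v$ almost everywhere. Monotonicity gives $\ip{\dot g}{\dot x}\ge0$. Hence
\begin{align*}
\dot E&=\ip{\dot\xi}{v-x}-c\ip\xi{v-x}\le-\Big(c-\frac{\dot\beta}\beta\Big)\ip\xi{v-x}\\
&=-\Big(c-\frac{\dot\beta}\beta\Big)\Big(E+\tfrac12\|v\|^2-\tfrac12R^2\Big).
\end{align*}
Thus $E(t)\le\max\{E(t_0),R^2/2\}$, and \eqref{gap} gives the result.
\end{proof}

\section{Implicit discretization for monotone operators}\label{sec:disc}

Let $(x_k)_{k\ge0}$ be a sequence in $X$, and let $g_k\in Ax_k$ for $k\ge1$. Define $v_k$, $\xi_k$ and $\rho_k$ by
\begin{equation}\label{not}
x_k=d_kx_{k-1}+\alpha_kv_k,\qquad \xi_k=-\tau_kg_k,\qquad
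\rho_k=\frac{d_k\tau_k}{\tau_{k-1}}=1-(1-\kappa_k)\alpha_k .
\end{equation}
Since $J$ is homogeneous, \eqref{alg} is equivalent to $\Delta(v_k,\xi_k)=0$. Most of our analysis needs only the weaker condition
\begin{equation}\label{rel}
\Delta(v_k,\xi_k)\le\rho_k\,\Delta(v_k,\xi_{k-1})\qquad(k\ge2),
\end{equation}
which will also cover the explicit method. We introduce the energy
\[
E_k=\tfrac12\|\xi_k\|^2-\ip{\xi_k}{x_k}+\tfrac12R^2
\]
and the quantities
\[
e_k=\tfrac12(\|x_k\|^2-R^2),\qquad w_k=\tfrac12(\|v_k\|^2-R^2),\qquad \Delta_k=\Delta(x^*,\xi_k).
\]
The first lemma shows what the energy controls. The second describes its evolution.

\begin{lemma}\label{control}
For $k\ge1$,
\[
E_k=\Delta_k+\tau_k\ip{g_k}{x_k-x^*},\qquad \Delta_k\ge\tfrac12(\tau_k\|g_k\|-R)^2,
\]
and $\ip{g_k}{x_k-x^*}\ge0$. If $A=\partial f$, then $f(x_k)-\min f\le\ip{g_k}{x_k-x^*}$.
\end{lemma}

\begin{proof}
The identity follows by expanding $\Delta_k$. The inequalities are \eqref{gap}, the monotonicity of $A$, and the subgradient inequality.
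\end{proof}

\begin{lemma}\label{energy}
Under \eqref{rel}, we have for $k\ge2$
\begin{align}
E_k&\le\rho_kE_{k-1}-(1-\rho_k)w_k,\label{E}\\
e_k&\le d_ke_{k-1}+\alpha_kw_k.\label{e}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{not}, $x_k-x_{k-1}=\alpha_k(v_k-x_{k-1})$ and $v_k-x_k=d_k(v_k-x_{k-1})$. Monotonicity gives $\ip{g_k-g_{k-1}}{v_k-x_{k-1}}\ge0$. Multiplying by $d_k\tau_k$, we get
\[
\ip{\xi_k}{v_k-x_k}\le\rho_k\ip{\xi_{k-1}}{v_k-x_{k-1}} .
\]
For every $j\ge1$, the definitions give $\ip{\xi_j}{v_k-x_j}=E_j+w_k-\Delta(v_k,\xi_j)$. Therefore
\[
E_k+w_k-\Delta(v_k,\xi_k)\le\rho_k\big(E_{k-1}+w_k-\Delta(v_k,\xi_{k-1})\big).
\]
Adding \eqref{rel} yields \eqref{E}. Inequality \eqref{e} is the convexity of $\|\cdot\|^2$.
\end{proof}

\begin{theorem}\label{rates}
Let $X$ be any Banach space. Assume \eqref{rel}, $E_1\le R^2/2$, and $\kappa_k\le1$ for all $k\ge2$. Then, for all $k\ge1$,
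\begin{equation}\label{bounds}
\|g_k\|\le\frac{2R}{\tau_k},\qquad \ip{g_k}{x_k-x^*}\le\frac{R^2}{2\tau_k}.
\end{equation}
The conditions \eqref{rel} and $E_1\le R^2/2$ hold for every sequence satisfying \eqref{alg} with $d_1=0$.
\end{theorem}

\begin{proof}
We have $0\le\rho_k\le1$ and $-w_k\le R^2/2$. By \eqref{E} and induction, $E_k\le R^2/2$. Lemma \ref{control} then gives \eqref{bounds}. If \eqref{alg} holds and $d_1=0$, then $\xi_1\in Jx_1$, so $E_1=\frac12(R^2-\|x_1\|^2)$.
\end{proof}

The next theorem contains Theorem \ref{main}(a).

\begin{theorem}\label{sub}
Assume $\HX$, \eqref{rel}, and $\HP$ with $\kappa<1$. Then \eqref{three} holds.
\end{theorem}

\begin{proof}
Fix $0<\eps<(1-\kappa)/2$ and put $\lambda=1-\kappa-\eps\in(0,1)$. For large $k$ we have $\lambda\le1-\kappa_k\le\lambda+2\eps$. Since $E_{k-1}+w_k\ge-R^2/2$, inequality \eqref{E} gives
\[
E_k\le E_{k-1}-\lambda\alpha_k(E_{k-1}+w_k)+\eps\alpha_kR^2 .
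\]
Add $\lambda$ times \eqref{e}. The terms in $w_k$ cancel, and $Z_k=E_k+\lambda e_k$ satisfies
\[
Z_k\le(1-\lambda\alpha_k)Z_{k-1}+\lambda\alpha_k\Big(-(1-\lambda)e_{k-1}+\frac{\eps R^2}\lambda\Big).
\]
Write $e_k^\pm=\max\{\pm e_k,0\}$. By Lemma \ref{seq},
\begin{equation}\label{Z}
\limsup_k\,(E_k+\lambda e_k)\le\limsup_ke_k^-+\frac{2\eps R^2}{1-\kappa}.
\end{equation}
As $E_k\ge0$ and $e_k^-\le R^2/2$, the sequences $(E_k)$ and $(x_k)$ are bounded. By Lemma \ref{control}, $g_k\to0$. Lemma \ref{select} now gives $e_k^-\to0$. Returning to \eqref{Z}, we obtain
\[
\limsup_k\Big(E_k+\frac{1-\kappa}2e_k^+\Big)\le\frac{2\eps R^2}{1-\kappa}.
\]
Since $\eps$ is arbitrary, $E_k\to0$ and $\|x_k\|\to R$. Lemmas \ref{control} and \ref{select} give \eqref{three}.
\end{proof}

When $\kappa=1$, inequality \eqref{E} no longer provides enough dissipation. For a subdifferential, the values of $f$ supply it. We test convexity at the point $d_kx_{k-1}+\alpha_kx^*$, as is done for contracting proximal methods \cite{DN}.

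\begin{proof}[Proof of Theorem \ref{main}(b)]
\emph{Step 1: a third inequality.} Put $u_k=\tau_k(f(x_k)-\min f)$. The point $d_kx_{k-1}+\alpha_kx^*$ equals $x_k+\alpha_k(x^*-v_k)$. Hence
\[
f(x_k)+\alpha_k\ip{g_k}{x^*-v_k}\le d_kf(x_{k-1})+\alpha_k\min f .
\]
Since $\xi_k\in Jv_k$, we have $\ip{\xi_k}{x^*-v_k}=-w_k-\Delta_k$. Therefore
\begin{equation}\label{u}
u_k\le\rho_ku_{k-1}-\alpha_k(w_k+\Delta_k).
\end{equation}
Set
\[
M_k=E_k+u_k+\tfrac12\|x_k\|^2,\qquad D_k=e_{k-1}+\Delta_k,\qquad \eps_k=|1-\kappa_k|\to0 .
\]
Adding \eqref{E}, \eqref{e} and \eqref{u} gives
\begin{equation}\label{M}
M_k\le M_{k-1}+\eps_k\alpha_k(M_{k-1}+|w_k|)-\alpha_kD_k .
\end{equation}
Moreover, by Lemma \ref{control} and $\|\xi_k\|=\|v_k\|$,
\begin{equation}\label{upper}
E_k+u_k\le\Delta_k+2\|v_k\|\,\|x_k-x^*\|,\qquad \tfrac12(\|v_k\|-R)^2\le\Delta_k .
\end{equation}

\emph{Step 2: boundedness.} Let $Q_k=D_k+R^2=\frac12\|x_{k-1}\|^2+\frac12R^2+\Delta_k$. Each of $R$, $\|x_{k-1}\|$, $\|v_k\|$ and $\|x_k\|$ is at most $2\sqrt{2Q_k}$. By \eqref{upper}, there is an absolute constant $C$ with $M_k\le CQ_k$ and $|w_k|\le CQ_k$. As soon as $\eps_k\le1/(4C)$, inequality \eqref{M} implies
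\[
\Big(1+\frac{\alpha_k}{2C}\Big)M_k\le\Big(1+\frac{\alpha_k}{4C}\Big)M_{k-1}+\alpha_kR^2 ,
\]
and so $M_k\le\max\{M_{k-1},4CR^2\}$. Thus $(M_k)$, $(x_k)$ and $(v_k)$ are bounded, and $g_k\to0$. Lemma \ref{select} gives $\liminf e_k\ge0$. The sequence $N_k=M_k-R^2/2=E_k+u_k+e_k$ satisfies
\begin{equation}\label{N}
N_k\le N_{k-1}-\alpha_k\big(D_k-o(1)\big).
\end{equation}

\emph{Step 3: convergence.} Fix $\theta>0$. We claim that there is $\eta>0$ such that, for large $k$, $N_k\ge\theta$ implies $D_k\ge\eta$. Otherwise there is a subsequence along which $N_k\ge\theta$ and $\limsup D_k\le0$. Along it, $e_{k-1}\to0$ and $\Delta_k\to0$. Hence $w_k\to0$, and $\limsup e_k\le0$ by \eqref{e}. By Lemma \ref{select}, $x_k\to x^*$ along this subsequence. Then \eqref{upper} gives $N_k\to0$ along it, a contradiction.

By the claim and \eqref{N}, for large $k$ either $N_k<\theta$ or $N_k\le N_{k-1}-\eta\alpha_k/2$. Since $\sum\alpha_k=+\infty$ and $(N_k)$ is bounded below, $N_k$ falls below $\theta$ and then stays there. Thus $\limsup N_k\le0$. It follows that $E_k\to0$ and $e_k\to0$, and we conclude by Lemmas \ref{control} and \ref{select}.
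\end{proof}

\section{Examples showing that the threshold is sharp}\label{sec:sharp}

Both examples rest on a curve in the unit sphere of $L^p$ with the following asymmetry. The norming functional of a point almost norms all later points, but it separates that point from its recent past. The symmetry of the inner product rules this out in a Hilbert space.

\begin{lemma}\label{curve}
Let $L\ge100$ and $0<\eps\le1/5$. For every sufficiently large $p<\infty$, there are unit vectors $v(t)\in L^p(0,1)$, $t\in\R$, a number $\delta>0$, and a bounded $\mathcal C^1$ function $\gamma\ge0$ with $\gamma(0)=0$, such that
\[
\ip{Jv(t)}{v(t+u)}=1-\delta\gamma(u)\qquad(t,u\in\R).
\]
Moreover, with $G(u)=\gamma(-u)$:
\begin{itemize}
\item[(i)] $\gamma(u)\le\eps\min\{u,1\}^{3/2}$ for $u\ge0$;
\item[(ii)] $|G'|\le1+\eps$ on $[0,+\infty)$, and $G'\ge1-\eps$ on $[1/L,L]$;
\item[(iii)] $G(u)\ge\frac14\min\{u,1\}^{3/2}$ for $0\le u\le L$.
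\end{itemize}
\end{lemma}

The proof is in the Appendix. From (ii) and $G\ge0$ we get
\begin{equation}\label{G}
(1-\eps)\Big(u-\frac{1+u^2}L\Big)\le G(u)\le(1+\eps)u\qquad(u\ge0).
\end{equation}

\subsection{The common construction}
Assume $\HP$ and $d_k>0$ for all $k$. Take an index $k_0\ge1$, a point $x_{k_0}$ of the unit ball, and a nondecreasing real sequence $(\sigma_k)_{k\ge1}$ with $\sigma_1=\dots=\sigma_{k_0}$. Put
\[
v_k=v(\sigma_k),\qquad g_k=-Jv_k/\tau_k .
\]
Define $(x_k)_{k\ge0}$ by solving $x_k=d_kx_{k-1}+\alpha_kv_k$ forwards and backwards from $k_0$. This sequence is bounded. It satisfies \eqref{alg} for every operator whose graph contains the pairs $(x_k,g_k)$, $k\ge1$.

Let $P_0=1$ and $P_k=1/(d_1\cdots d_k)$, so that $P_k\uparrow+\infty$. Set
\[
r_{kj}=\frac{1-\ip{Jv_k}{x_j}}\delta,\qquad r_k=r_{kk}.
\]
The recursion gives, for $j,k\ge1$,
\begin{gather}
P_jr_{kj}-P_{j-1}r_{k,j-1}=(P_j-P_{j-1})\,\gamma(\sigma_j-\sigma_k),\label{r}\\
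\ip{g_k}{x_j-x_k}=\frac\delta{\tau_k}(r_{kj}-r_k).\label{gr}
\end{gather}
In particular $P_kr_k$ is constant for $1\le k\le k_0$. By \eqref{r} and (i), $\limsup_jr_{kj}\le\eps$. In both examples we shall have $r_k\ge4/5$ for $k\ge k_0$. Then
\[
\liminf_j\|x_j-x_k\|\ge\liminf_j\ip{Jv_k}{x_j-x_k}\ge\delta(r_k-\eps)\ge\delta/2\qquad(k\ge k_0),
\]
so $(x_k)$ has no strongly convergent subsequence. It remains to choose the data so that the pairs $(x_k,g_k)$ belong to a suitable operator.

\subsection{Proof of Theorem \ref{main}(c)}
Let $d_*=\inf d_k$. Choose $0<\mu\le1/5$ and $k_0$ such that $\kappa_k\ge1+5\mu$ for $k>k_0$. Apply Lemma \ref{curve} with
\[
\eps=\mu/5,\qquad L=\max\{100,\ 2(3+1/d_*)/\mu\}.
\]
Take $\sigma_{k_0}=0$ and $x_{k_0}=v(-1)$. For $k>k_0$, take $\sigma_k=\sigma_{k-1}+h_k$, where $h_k=\alpha_k/d_k$.

\emph{Step 1: $r_k$ is almost constant.} For $k\ge k_0$ we can write $x_k=\int v(\sigma_k-u)\,d\nu_k(u)$, where $\nu_k$ is a finitely supported probability measure on $[0,+\infty)$. Here $\nu_{k_0}$ is the unit mass at $1$. The measure $\nu_k$ is $d_k$ times the translate of $\nu_{k-1}$ by $h_k$, plus a mass $\alpha_k$ at $0$.

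Since $d_k(1+h_k)=1$, every $\nu_k$ has mean $1$. The second moments satisfy $m_k=d_km_{k-1}+\alpha_k(2+h_k)$, so $m_k\le2+1/d_*$. As $r_k=\int G\,d\nu_k$, inequality \eqref{G} gives
\[
r_k\ge(1-\eps)(1-\mu/2)\ge1-\mu\ge4/5\qquad(k\ge k_0).
\]
By (ii), for $k>k_0$,
\[
r_k\le d_kr_{k-1}+(1+\eps)\alpha_k\le(1+3\mu\alpha_k)\,r_{k-1}.
\]
Put $b_k=P_kr_k/\tau_k$. Then
\begin{equation}\label{b}
\frac{b_k}{b_{k-1}}=\frac{r_k}{\rho_kr_{k-1}}\le\frac{1+3\mu\alpha_k}{1+5\mu\alpha_k}\le1-\mu\alpha_k\qquad(k>k_0).
\end{equation}
For $k\le k_0$, the product $P_kr_k$ is constant and $\tau_k$ is nondecreasing. Hence $(b_k)_{k\ge1}$ is positive and nonincreasing.

\emph{Step 2: the convexity inequalities.} Put $q_i=1/P_{i-1}-1/P_i>0$ and $F_k=\delta\sum_{i>k}q_ib_i$. Then $F_k\downarrow0$. We show that
\begin{equation}\label{interp}
F_k+\ip{g_k}{x_j-x_k}\le F_j\qquad(j,k\ge1).
\end{equation}

Let $j<k$. By \eqref{r} and $\gamma\ge0$, we have $P_jr_{kj}\le P_kr_k$. So \eqref{gr} gives
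\[
\ip{g_k}{x_j-x_k}\le\delta b_k\Big(\frac1{P_j}-\frac1{P_k}\Big)=\delta b_k\sum_{i=j+1}^kq_i\le F_j-F_k .
\]

Let $j>k$. By \eqref{r} and \eqref{gr}, inequality \eqref{interp} is equivalent to
\begin{equation}\label{forward}
\frac1{\tau_kP_j}\sum_{i=k+1}^j(P_i-P_{i-1})\gamma(\sigma_i-\sigma_k)\le\sum_{i=k+1}^jq_i(b_k-b_i).
\end{equation}
Suppose first that $k\ge k_0$, and put $y_i=1-P_k/P_i$ for $i\ge k$. We have
\[
\sigma_j-\sigma_k\le\prod_{i=k+1}^j(1+h_i)-1=\frac{y_j}{1-y_j},
\]
so $\min\{\sigma_j-\sigma_k,1\}\le2y_j$. By (i), the left side of \eqref{forward} is at most $2\eps y_j^2/\tau_k$.

The function $s\mapsto\prod_{l=k+1}^i(1-s\alpha_l)$ is convex on $[0,1]$, with endpoint values $1$ and $1-y_i$. Hence \eqref{b} gives $b_i\le(1-\mu y_i)b_k$. Since $q_i=(y_i-y_{i-1})/P_k$, the right side of \eqref{forward} is at least
\[
\frac{\mu r_k}{\tau_k}\sum_{i=k+1}^j(y_i-y_{i-1})y_i\ge\frac{\mu r_k}{2\tau_k}y_j^2\ge\frac{2\eps}{\tau_k}y_j^2 .
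\]
This proves \eqref{forward} for $k\ge k_0$.

If $k<j\le k_0$, the left side of \eqref{forward} vanishes, so the inequality holds. If $k<k_0<j$, we use $g_k=(\tau_{k_0}/\tau_k)g_{k_0}$ and the cases already proved:
\[
\ip{g_k}{x_j-x_k}\le(F_{k_0}-F_k)+\frac{\tau_{k_0}}{\tau_k}(F_j-F_{k_0})\le F_j-F_k .
\]

\emph{Step 3: the function.} Define
\[
f(x)=\max\Big\{0,\ \sup_{k\ge1}\big(F_k+\ip{g_k}{x-x_k}\big)\Big\}.
\]
By \eqref{interp}, $f(x_k)=F_k$ and $g_k\in\partial f(x_k)$. The function $f$ is convex and $1/\tau_1$-Lipschitz. It vanishes at every weak cluster point of the bounded sequence $(x_k)$, so it has a minimizer. \qed

\subsection{Proof of Theorem \ref{main}(d)}
Here $\tau_k=P_k=k+1$. For $1\le k<j$, formulas \eqref{r} and \eqref{gr} give
\begin{equation}\label{mono}
\frac{\tau_k\tau_j}\delta\ip{g_j-g_k}{x_j-x_k}=\sum_{i=k+1}^j\big[r_k-r_j+G(\sigma_j-\sigma_i)-\gamma(\sigma_i-\sigma_k)\big].
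\end{equation}
Apply Lemma \ref{curve} with $L=100$ and $\eps=10^{-4}$.

\emph{Step 1: choice of the data.} We construct $0=t_0<t_1<\cdots$ such that
\begin{equation}\label{t}
\frac1{2i}\le t_i-t_{i-1}\le\frac2i\qquad(i\ge1).
\end{equation}
We then take $\sigma_k=t_{\max\{k,k_0\}}$ and $x_{k_0}=\frac1{k_0+1}\sum_{i=0}^{k_0}v(t_i)$. For $k\ge k_0$ this gives
\[
x_k=\frac1{k+1}\sum_{i=0}^kv(t_i),\qquad (k+1)r_k=\sum_{i=0}^{k}G(t_k-t_i).
\]
For $i\le k_0$, let $t_i-t_{i-1}=1/i$. As $k_0\to\infty$, the number $r_{k_0}$ tends to $\int_0^\infty G(u)e^{-u}du$, which lies in $[0.96,1.01]$ by \eqref{G}. Fix $k_0\ge10^4$ with $r_{k_0}\in[0.95,1.05]$.

For $k>k_0$ we choose $t_k$ inductively so that
\begin{equation}\label{dec}
r_k=r_{k-1}-k^{-3/2}.
\end{equation}
The values prescribed by \eqref{dec} stay in $[0.9,1.05]$. With $h=t_k-t_{k-1}$, condition \eqref{dec} reads
\[
\Phi(h):=\sum_{i=0}^{k-1}\big[G(t_{k-1}-t_i+h)-G(t_{k-1}-t_i)\big]=r_{k-1}-(k+1)k^{-3/2},
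\]
and the right side lies in $[0.8,1.1]$. By (ii), $\Phi(1/(2k))\le(1+\eps)/2<0.8$.

At least $0.89k$ indices $i$ lie in $[k/20,19k/20]$. For these, \eqref{t} gives $t_{k-1}-t_i\ge1/50$ and $t_{k-1}-t_i+2/k\le2\ln20$. By (ii) again,
\[
\Phi(2/k)\ge2\big[0.89(1-\eps)-0.11(1+\eps)\big]>1.1 .
\]
The intermediate value theorem provides $t_k$ satisfying \eqref{t} and \eqref{dec}. The whole sequence $(r_k)_{k\ge1}$ is decreasing, because $P_kr_k$ is constant for $k\le k_0$.

\emph{Step 2: monotonicity.} Let $k_0\le k<j$, and put $n=j-k$ and $T=n/j$. By \eqref{t}, $\min\{\sigma_j-\sigma_k,1\}\le4T$. So each term $\gamma(\sigma_i-\sigma_k)$ in \eqref{mono} is at most $8\eps T^{3/2}$.

If $n\le3$, then $r_k-r_j\ge nj^{-3/2}\ge T^{3/2}/2$, and every bracket in \eqref{mono} is nonnegative.

If $n\ge4$, at least $n/8$ indices $i$ satisfy $n/4\le j-i\le n/2$. For these, $T/8\le\sigma_j-\sigma_i\le2$, so $G(\sigma_j-\sigma_i)\ge T^{3/2}/100$ by (iii). The sum in \eqref{mono} is thus at least $nT^{3/2}(1/800-8\eps)\ge0$.

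Finally, let $k<k_0$. The brackets with $i\le k_0$ are nonnegative. The others, if any, are at least as large as the brackets for the pair $(k_0,j)$.

Hence the set $\{(x_k,g_k):k\ge1\}$ is monotone. Let $A$ be a maximal monotone extension of it. Since $g_k\to0$, Lemma \ref{select} shows that every weak cluster point of $(x_k)$ is a zero of $A$. \qed

\section{Application to special cases}\label{sec:cases}

We say that the parameters are \emph{universal for functions} if $x_k\to x^*$ for every space satisfying $\HX$, every $f$ with a minimizer, and every $x_0$. We define \emph{universal for operators} in the same way.

\subsection{Case of a constant factor $d$}

\begin{corollary}
Let $d_k=d\in(0,1)$, $\beta_k\uparrow+\infty$ and $\beta_k/\beta_{k-1}\to\ell$. These parameters are universal for functions if and only if $d\ell\le1$. In that case
\[
f(x_k)-\min f=o(1/\beta_k),\qquad \beta_k\|g_k\|\to(1-d)\|x^*\| .
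\]
If $d\ell<1$, they are universal for operators.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $\kappa=d(\ell-1)/(1-d)$.
\end{proof}

The polynomial, logarithmic and subexponential steps considered in \cite{BCR} have $\ell=1$, so they are universal for operators. The steps $\beta_k=e^{\omega k}$, $\omega>0$, are universal for functions exactly when $\omega\le\ln(1/d)$.

In a Hilbert space no bound on $\ell$ is needed. There the $k$th step is a $d$-contraction with fixed point $z_k=(I+\tau_kA)^{-1}0$, and $z_k\to x^*$. Hence $\|x_k-x^*\|\le d\|x_{k-1}-x^*\|+2\|z_k-x^*\|$, which gives $x_k\to x^*$.

\subsection{Case of Halpern's weights}

\begin{corollary}
Let $\beta_k=1$ and $1-d_k=a/(k+a)$, with $a>0$. These parameters are universal for functions if and only if $a\ge1$. They are universal for operators if and only if $a>1$.
\end{corollary}

\begin{proof}
Here $\tau_k=(k+a)/a$ and $\kappa=1/a$. Use the four parts of Theorem \ref{main}.
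\end{proof}

In a Hilbert space every $a>0$ gives strong convergence \cite{WC}. So the classical conditions $\alpha_k\to0$, $\sum\alpha_k=+\infty$ and $\inf\beta_k>0$ are not sufficient for metric resolvents, even in uniformly convex and uniformly smooth spaces.

\subsection{Case of arbitrary step sizes}
Let $\Sigma_k=\beta_1+\dots+\beta_k$, with $\Sigma_0=0$. The choice $d_k=\Sigma_{k-1}/\Sigma_k$ gives $\tau_k=\Sigma_k$ and $\kappa_k=1$. Theorem \ref{rates} then yields, in every Banach space,
\[
\|g_k\|\le\frac{2R}{\Sigma_k},\qquad f(x_k)-\min f\le\frac{R^2}{2\Sigma_k}.
\]
The second bound is the one proved by G\"uler \cite{Gul} for the proximal point algorithm in Hilbert spaces. For constant steps, the first is within a factor $2$ of the Hilbert space lower bound of \cite{PR}. At the price of another factor $2$, we obtain strong convergence for all operators.

\begin{corollary}\label{any}
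Assume $\HX$ and $\Sigma_k\to+\infty$. Put $\tau_0=0$ and
\begin{equation}\label{half}
\tau_k=\tfrac12\Big(\beta_k+\tau_{k-1}+\sqrt{\beta_k^2+\tau_{k-1}^2}\Big),\qquad d_k=1-\frac{\beta_k}{\tau_k}.
\end{equation}
Then the sequence \eqref{alg} converges strongly to $x^*$, and $\|g_k\|\le4R/\Sigma_k$ for all $k\ge1$. If $A=\partial f$, then $f(x_k)-\min f$ is at most $R^2/\Sigma_k$ and is $o(1/\Sigma_k)$.
\end{corollary}

\begin{proof}
We have $d_1=0$, $\tau_k\ge\beta_k$ and $(\tau_k-\beta_k)(\tau_k-\tau_{k-1})=\beta_k\tau_{k-1}/2$. Thus $\kappa_k=1/2$. Also $\beta_k/2\le\tau_k-\tau_{k-1}\le\beta_k$, so $\Sigma_k/2\le\tau_k\le\Sigma_k$. Hence $\sum\alpha_k\ge\sum\beta_k/\Sigma_k=+\infty$. Apply Theorems \ref{rates} and \ref{sub}.
\end{proof}

\subsection{Case of a Lipschitz operator: an explicit method}
Let $A:X\to X^*$ be monotone and $\Lambda$-Lipschitz. Assume that $\frac12\|\cdot\|^2$ is $m$-strongly convex, so that
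\begin{equation}\label{sc}
\Delta(v,\xi)\ge\frac m2\|v-J^{-1}\xi\|^2 .
\end{equation}
Such a space is uniformly convex, and $J^{-1}$ is single-valued. For $1<p\le2$, the spaces $L^p$ and the Schatten classes qualify with $m=p-1$ \cite{BCL}. Starting from $x_0=0$ and $\tau_0=0$, consider
\begin{equation}\label{exp}
\begin{aligned}
y_k&=d_kx_{k-1}-\alpha_k\tau_{k-1}J^{-1}Ax_{k-1},\\
x_k&=d_kx_{k-1}-\beta_kJ^{-1}Ay_k .
\end{aligned}
\end{equation}

\begin{corollary}\label{explicit}
\begin{itemize}
\item[(i)] If $\beta_k=m/\Lambda$ and $d_k=1-1/k$, then $\|Ax_k\|\le2\Lambda R/(mk)$.
\item[(ii)] If $\beta_k=m/(2\Lambda)$ and $d_k$ is given by \eqref{half}, then $\|Ax_k\|\le8\Lambda R/(mk)$, and $x_k\to x^*$ strongly.
\end{itemize}
\end{corollary}

\begin{proof}
For $v=J^{-1}\eta$ and $v'=J^{-1}\xi$, we have $\Delta(v,\xi)+\Delta(v',\eta)=\ip{\xi-\eta}{v'-v}$. Applying \eqref{sc} to the second term gives $\Delta(v,\xi)\le\|\xi-\eta\|^2/(2m)$.

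Use the notation \eqref{not} with $g_k=Ax_k$ and $\xi_0=0$. Then $v_k=J^{-1}(-\tau_kAy_k)$ and $x_k-y_k=\alpha_k(v_k-J^{-1}\xi_{k-1})$. Hence, for $k\ge1$,
\begin{align*}
\Delta(v_k,\xi_k)&\le\frac{\tau_k^2}{2m}\|Ax_k-Ay_k\|^2\le\frac{\beta_k^2\Lambda^2}{2m}\|v_k-J^{-1}\xi_{k-1}\|^2\\
&\le\Big(\frac{\beta_k\Lambda}m\Big)^2\Delta(v_k,\xi_{k-1}).
\end{align*}
We have $\rho_k=1$ in case (i) and $\rho_k\ge1/2$ in case (ii), so \eqref{rel} holds. For $k=1$ we have $v_1=x_1$, and the estimate gives $\Delta(x_1,\xi_1)\le\frac12\|x_1\|^2$. This is $E_1\le R^2/2$. Theorems \ref{rates} and \ref{sub} now apply.
\end{proof}

In a Hilbert space, case (i) is the fast extragradient method of Lee and Kim \cite{LK}, with the same bound.

\section{Appendix}

The first two lemmas are standard.

\begin{lemma}\label{seq}
Suppose that $Z_k\le(1-a_k)Z_{k-1}+a_kb_k$ for large $k$, where $a_k\in[0,1]$ and $\sum a_k=+\infty$. Then $\limsup Z_k\le\limsup b_k$.
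\end{lemma}

\begin{proof}
If $b>\limsup b_k$, then $(Z_k-b)^+\le(1-a_k)(Z_{k-1}-b)^+$ for large $k$. Hence $(Z_k-b)^+\to0$.
\end{proof}

\begin{lemma}\label{select}
Assume $\HX$. Let $A$ be maximal monotone, $(x_k)$ bounded, $g_k\in Ax_k$ and $\|g_k\|\to0$. Then every weak cluster point of $(x_k)$ is a zero of $A$, and $\liminf\|x_k\|\ge R$. If moreover $\limsup\|x_k\|\le R$, then $x_k\to x^*$ strongly.
\end{lemma}

\begin{proof}
Let $z$ be a weak cluster point. Passing to the limit in $\ip{g-g_k}{x-x_k}\ge0$ gives $\ip g{x-z}\ge0$ whenever $g\in Ax$. By maximality, $0\in Az$. The lower bound follows from reflexivity and the weak lower semicontinuity of the norm. Under the last assumption, every weak cluster point is a solution of minimum norm, hence equals $x^*$. The Kadec--Klee property gives strong convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{curve}]
We choose in turn a large $H\ge2$, a large $p\ge2$ and a small $\lambda>0$. Define the continuous function
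\[
\psi(s)=\begin{cases}
\min\{1,(-L-s)^{1/2}\},&s\le-L,\\
0,&-L\le s\le0,\\
H\min\{1,(Ls)^{1/2}\},&0\le s\le L,\\
\max\{1,\ H-(H-1)(s-L)\},&s\ge L .
\end{cases}
\]
It equals $1$ outside $[-L-1,L+1]$. Put $W=\psi^{1/p}$.

\emph{Step 1: the curve.} Realize a Poisson point process $\Pi$ on $\R$, of intensity $\lambda$, on the probability space $(0,1)$. We use the classical formula
\[
\mathbb E\prod_{s\in\Pi}\phi(s)=\exp\Big(\lambda\int_\R(\phi-1)\Big),
\]
valid for bounded measurable $\phi\ge0$ equal to $1$ outside a compact set. Let $V(t)=\prod_{s\in\Pi}W(t+s)$. Its norm in $L^p$ is finite, positive and independent of $t$. Put $v(t)=V(t)/\|V(t)\|_p$. Then $Jv(t)=v(t)^{p-1}$, and the formula gives
\[
\ip{Jv(t)}{v(t+u)}=e^{-\lambda\Gamma(u)},\qquad \Gamma(u)=\int_\R W(s)^{p-1}\big(W(s)-W(s+u)\big)ds .
\]
For $x,y\ge0$, let $B(y,x)=(y^p-x^p)/p-x^{p-1}(y-x)\ge0$. Since $\int(\psi(s+u)-\psi(s))ds=0$, we have
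\begin{equation}\label{B}
\Gamma(u)=\int_\R B\big(W(s+u),W(s)\big)ds .
\end{equation}
The integrand is bounded, and it vanishes outside a set of measure at most $4L+4$. So $\Gamma$ is nonnegative and bounded.

\emph{Step 2: positive shifts.} We need two bounds on $B$. First,
\begin{equation}\label{B1}
B(y,x)\le(y-x)(y^{p-1}-x^{p-1})\le(y^{p/2}-x^{p/2})^2 .
\end{equation}
Second, for $x,y>0$ and $\theta=y^p/x^p$, the inequality $\theta^{1/p}-1\ge\frac1p\ln\theta$ gives $B(y,x)\le\frac{x^p}p(\theta-1-\ln\theta)$. Also $B(y,0)=y^p/p$. Hence there is $C_H$, independent of $p$, such that
\begin{equation}\label{B2}
B(y,x)\le\frac{C_H}p(y^{p/2}-x^{p/2})^2\qquad\text{whenever }y^p\ge x^p/H .
\end{equation}

The function $\sqrt\psi-1$ has compact support, and it is Lipschitz apart from two singularities of the type $s_+^{1/4}$. By scaling, $\int((s+u)_+^{1/4}-s_+^{1/4})^2ds$ is a finite multiple of $u^{3/2}$. Therefore, for $u>0$,
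\[
\int_\R\big(\sqrt{\psi(s+u)}-\sqrt{\psi(s)}\big)^2ds\le C_{H,L}\min\{u,1\}^{3/2}.
\]

Let $I_u=\{s:\psi(s+u)<\psi(s)/H\}$. Outside $I_u$ we use \eqref{B2} in \eqref{B}. For $s\ge-L$ we have $\psi(s+u)\ge\min\{\psi(s),1\}\ge\psi(s)/H$. So $I_u\subset(-\infty,-L)$, and on $I_u$ we use \eqref{B1}.

If $u\le1$, the integral over $I_u$ involves only the values of $\psi$ on $(-\infty,0]$, so it is at most $Cu^{3/2}$ with $C$ absolute. If $u>1$, the integrand is at most $1$ on $I_u$, and $s+u\in[-L-1,1]$ there; so the integral is at most $L+2$. Altogether,
\[
\Gamma(u)\le\Big(C+L+2+\frac{C_HC_{H,L}}p\Big)\min\{u,1\}^{3/2}.
\]
Fix $H\ge2(C+L+2)/\eps$. Then $\Gamma/H$ satisfies (i) for all large $p$.

\emph{Step 3: negative shifts.} If $0\le s\le u\le L$, then $W(s-u)=0$. By \eqref{B},
\[
\Gamma(-u)\ge\Big(1-\frac1p\Big)\int_0^u\psi\ge\frac H3\min\{u,1\}^{3/2}\qquad(0\le u\le L).
\]
The function $W$ is absolutely continuous and $W'$ has compact support. So $\Gamma$ is $\mathcal C^1$, with
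\[
\frac d{du}\Gamma(-u)=\int_\R W(s+u)^{p-1}W'(s)\,ds .
\]
Let $p\to\infty$. Then $W^{p-1}\to\psi$ uniformly, and $\psi$ is uniformly continuous. The function $W$ is monotone on each of $(-\infty,0]$, $[0,L]$ and $[L,+\infty)$. It vanishes on $[-L,0]$ and tends to $1$ elsewhere. Hence the measures $W'(s)ds$ have bounded total variation, and they concentrate to a mass $-1$ at $-L$ and a mass $+1$ at $0$. It follows that
\[
\frac d{du}\Gamma(-u)\longrightarrow\psi(u)-\psi(u-L)\qquad\text{uniformly in }u .
\]
The limit has absolute value at most $H$, and it equals $H$ on $[1/L,L]$. So, for all large $p$, the function $\Gamma/H$ satisfies (ii) with $\eps/2$ in place of $\eps$.

\emph{Step 4: conclusion.} Put $\delta=\lambda H$ and $\gamma=(1-e^{-\lambda\Gamma})/\delta$. Then
\[
e^{-\lambda\Gamma}\,\frac\Gamma H\le\gamma\le\frac\Gamma H,\qquad \gamma'=e^{-\lambda\Gamma}\,\frac{\Gamma'}H .
\]
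Choose $\lambda$ so small that $e^{-\lambda\sup\Gamma}\ge1-\eps/2$. Properties (i), (ii) and (iii) follow from Steps 2 and 3.
\end{proof}

\end{document}
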